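# What a Candidate Set Is Worth in Collaborative Local Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who picks one of $k$ candidates reveals $k-1$ comparisons, yet the generalization bound for collaborative local ranking uses only one of them. We ask what the others are worth when the candidate sets are arbitrary. For $m$ users, $n$ items and $d$ noiseless choices from a matrix of rank $r\ge2$, we prove that the optimal local ranking loss has order $\min\{r(m+n),\,mn/k\}/d$, capped at a constant. Large candidate sets thus save a factor of $k$, but this saving never compounds with the saving from low rank. We extend the characterization to every noise level. We then show that no learner that outputs a global score can collect the whole saving: even for a single user who follows a fixed ranking, the best one loses a factor of $\Theta(\log k)$. Minimizing the regularized hinge objective can lose the entire factor of $k$.

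## 1 Introduction

Recommendation systems often learn from local choices, such as a diner's choice among the restaurants of one neighborhood. Kapicioglu, Rosenberg, Schapire, and Jebara [8] formalized this setting as Collaborative Local Ranking (CLR). They measured a ranking by the fraction of the other candidates that it places above the chosen one, and they proved a generalization bound of order $\sqrt{r(m+n)/d}$, up to a logarithm. Their proof replaces each candidate set with one random pair, so a choice among a thousand restaurants counts for no more than a choice between two.

Later analyses of collaborative ranking have mostly assumed a logit model and conditions on the sampling [15][13]. Negahban et al. [13] save a factor of $k$ when users order all $k$ items. When only the winner is reported, Saha and Gopalan [16] find that sets of size $k$ are no better than pairs for active Plackett–Luce ranking. Without a parametric model, Kalai [7] showed that $O(n)$ examples suffice to predict a rational user's choices, and nearly optimal rates are now known for general multiclass and list prediction [14][10]. These last results control the probability that a guess, or a list of fixed length, misses the choice. The local ranking loss depends on how far down the choice appears.

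We ask whether larger candidate sets make this loss easier to minimize under every distribution, and what kind of learner can benefit. There are three answers.

* **Larger sets help, but only in place of collaboration.** At every noise level and every rank $r\ge2$, the optimal rate is attained by the better of two learners. One discards all but one competitor, and the other ignores the rank.
* **Local ranking beats global scoring.** Kapicioglu et al. argue that a system should aim at local rankings, although their hypotheses are global scores. For one noiseless user, the optimal loss is $\Theta(n/(kd))$, while the optimal loss of a global score is $\Theta(n\log k/(kd))$.
* **The CLR objective can miss the saving altogether**, however it is regularized.

Section 2 sets up the problem, and Section 3 analyzes a simple algorithm for noiseless choices. Section 4 determines the optimal rate. Section 5 treats global scores, Section 6 treats the CLR objective, and Section 7 concludes.

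## 2 Problem Formulation

An example is a triple $(u,C,i)$, where $u\in\{1,\dots,m\}$ is a user, $C\subseteq\mathcal V=\{1,\dots,n\}$ is a candidate set, and $i\in C$ is the chosen item. Write $C^i=C\setminus\{i\}$.

A *ranker* $\rho$ maps each query $(u,C)$ to a possibly random ordering of $C$. The *position* of a candidate is the number of candidates above it. The local ranking loss $L_\rho(u,C,i)$ is the expected position of $i$ divided by $|C^i|$. For a score matrix $M$, ties count as errors, as in [8]:

$$L_M(u,C,i)=\frac{|\{c\in C^i: M_{u,i}\le M_{u,c}\}|}{|C^i|}.$$

We write $L_\rho(\mathcal D)$ and $L_M(\mathcal D)$ for expectations under a distribution $\mathcal D$. We call $\mathcal D$ *noiseless* if $L_M(\mathcal D)=0$ for some $M$.

A *learner* receives $d$ independent examples and returns a ranker. A *score learner* must return a matrix, which may have any rank. Both may be randomized.

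Let $L^*(\mathcal D)$ be the least loss of a matrix of rank at most $r$. Let $\mathcal P$ consist of the distributions with $|C|\ge k$ almost surely and $L^*(\mathcal D)\le\eta$. The optimal excess loss is

$$\mathcal E=\inf_{\text{learners}}\ \sup_{\mathcal D\in\mathcal P}\ \big(\mathbb E\,L_{\hat\rho}(\mathcal D)-L^*(\mathcal D)\big),$$

where $\hat\rho$ is the learner's output.

Finally, let $A$ be a rule that ignores the order of its training examples. We say that $A$ has *leave-one-out cost* $\Lambda$ on a set $\mathcal Z$ of examples if every finite list $T=(z_1,z_2,\dots)$ from $\mathcal Z$ satisfies

$$\sum_t L_{A(T\text{ without }z_t)}(z_t)\le\Lambda .$$

By exchangeability, $A$ then has expected loss at most $\Lambda/(d+1)$ under any distribution on $\mathcal Z$.

## 3 A Bound for Noiseless Choices

Our first algorithm treats each user separately. Given one user's examples $T=((C_t,i_t))_t$, form a graph on $\mathcal V$ with an arc $i_t\to c$ for every $t$ and every $c\in C_t\setminus\{i_t\}$. If this graph is acyclic, define the *depth* $x_T(c)$ as the length of the longest path ending at $c$, and set $\Phi(T)=\sum_c x_T(c)$. Otherwise set $\Phi(T)=\infty$.

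**Algorithm 1** (Depth ranking). Given a query $(u,C)$:

1. Let $T$ be the training examples of user $u$.
2. For each $c\in C$, append $(C,c)$ to $T$ and compute $\Phi$.
3. Order the candidates by increasing $\Phi$, breaking ties by index.

Each computation of $\Phi$ takes time linear in the size of the graph. Comparing the possible completions of a sample is the idea behind one-inclusion prediction [6]. The next lemma explains why total depth is the right quantity to compare.

**Lemma 1.** *Let $\Phi(T)<\infty$. For each item $c$ of positive depth, choose an example $\tau(c)$ in which $c$ loses to an item of depth $x_T(c)-1$. Let $T'\ne T$ have the same candidate sets as $T$, with choices $i'_t$. If $i'_{\tau(c)}\ne c$ for every such $c$, then $\Phi(T')>\Phi(T)$.*

*Proof.* We may assume $\Phi(T')<\infty$. We show by induction on $j$ that $x_T(c)\ge j$ implies $x_{T'}(c)\ge j$. The case $j=0$ is trivial.

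Suppose $x_T(c)\ge j+1$, and let $t=\tau(c)$. Every member of $C_t$ has $T$-depth at least $x_T(i_t)\ge j$. In particular $i'_t$ does, so $x_{T'}(i'_t)\ge j$ by induction. Since $i'_t\neq c$, the graph of $T'$ contains the arc $i'_t\to c$. Hence $x_{T'}(c)\ge j+1$.

Thus $x_{T'}\ge x_T$ coordinatewise. Equality would force $T'=T$, because each choice is the unique member of least depth in its candidate set. □

**Theorem 1.** *Under any noiseless distribution, the expected position of the chosen item in the output of Algorithm 1 is at most $m(n-1)/(d+1)$. If $|C|\ge k$ almost surely, the expected loss is therefore at most*

$$\frac{m(n-1)}{(k-1)(d+1)}.$$

*Moreover, for every matrix $M$, the algorithm has leave-one-out cost $m(n-1)/(k-1)$ on the examples with $|C|\ge k$ and $L_M=0$.*

*Proof.* Take a list of examples on which $L_M=0$, and let $T$ be those of one user. The graph of $T$ is acyclic.

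Suppose that $c$ is placed above $i_t$ when example $t$ is held out. Let $T'$ be $T$ with $i_t$ replaced by $c$, so that $\Phi(T')\le\Phi(T)$. By Lemma 1, some item $c'$ is the choice of $T'$ in example $\tau(c')$. In $T$, item $c'$ loses that example. The two lists differ only at $t$, so $c'=c$ and $\tau(c)=t$.

Each item is therefore misplaced in at most one held-out example of this user. Items of depth zero are never misplaced, and at least one exists. The held-out positions thus sum to at most $n-1$ per user, and all three claims follow. □

For one user, the expected position is the sum over $\ell\ge1$ of the probability that the top $\ell$ candidates miss the choice. Kalai's theorem [7] concerns the first term of this sum. Theorem 1 bounds the whole sum by $(n-1)/(d+1)$, however large the candidate sets are.

## 4 The Optimal Rate

Theorem 1 makes no use of the rank, so one might hope to improve it to $r(m+n)/(kd)$. This section shows that this is impossible and determines the effect of noise.

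### 4.1 Two Reductions

The first reduction lets us shrink the candidate sets at no cost. For $2\le j\le k$, obtain $\mathcal D_j$ from $\mathcal D$ by keeping the chosen item and $j-1$ uniformly random competitors. Then $L_M(\mathcal D_j)=L_M(\mathcal D)$ for every $M$. The case $j=2$ of the next lemma, and its QuickSort argument, are due to Ailon and Mohri [1].

**Lemma 2.** *Every ranker $\rho$ for sets of size $j$ can be converted into a ranker $\rho'$ such that $L_{\rho'}(\mathcal D)=L_\rho(\mathcal D_j)$ whenever $|C|\ge j$ almost surely.*

*Proof.* Given $(u,C)$, decide each pair of candidates by applying $\rho$ to a uniformly random $j$-subset of $C$ containing that pair. In the resulting tournament, the expected fraction of $C^i$ that beats $i$ equals the expected loss of $\rho$ on a random $j$-subset containing $i$.

Sort the tournament by QuickSort with uniformly random pivots. Let $W$ be the set of items that beat $i$, and $Z$ the set that $i$ beats. We claim that $i$ has expected position $|W|$. By induction on the number of items, its expected position given the first pivot $p$ is

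* $|W|$, if $p=i$;
* $|W|+|\{z\in Z:z\text{ beats }p\}|$, if $p\in W$;
* $|W|-|\{w\in W:p\text{ beats }w\}|$, if $p\in Z$.

Summed over $p$, both corrections count the wins of $Z$ over $W$, so they cancel. □

In particular, requiring $|C|=k$ in the definition of $\mathcal P$ would not change $\mathcal E$.

The second reduction handles noise. It combines exponential weights [11] with the classical device of looking for an uncorrupted subsample [9]. A uniformly random subsample avoids $b$ bad examples with probability $2^{-b}$, which is why no logarithmic factor appears.

**Lemma 3.** *Suppose that $A$ has leave-one-out cost $\Lambda$ on $\mathcal Z$, that $\mathcal D(\mathcal Z)\ge1-\beta$, and that $d\ge2$. There is a learner, depending only on $A$, that returns the output of $A$ on a random subsample and has expected loss at most $4\beta+12\Lambda/d$.*

*Proof.* Let $q=\lfloor d/2\rfloor\ge d/3$, and take disjoint samples $z_1,\dots,z_q$ and $z'_1,\dots,z'_q$. For $J\subseteq\{1,\dots,q\}$, let $\rho_J$ be the output of $A$ on $(z_t)_{t\in J}$. Let $J^*=\{t:z_t\in\mathcal Z\}$. We claim that

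$$\mathbb E\operatorname*{avg}_{J\subseteq J^*}L_{\rho_J}(\mathcal D)\le\beta+2\Lambda/q. \tag{1}$$

To see this, add a test example and mark each of the $q+1$ examples with a fair coin. Apply the leave-one-out bound to the marked examples in $\mathcal Z$. By exchangeability, the event that the test example is marked and lies in $\mathcal Z$ contributes at most $\Lambda/(q+1)$ to its expected loss. Its mark is independent of everything else, and it lies outside $\mathcal Z$ with probability at most $\beta$. This proves (1).

At step $s$, give $J$ the weight $\exp(-\sum_{t<s}L_{\rho_J}(z'_t))$. Let $W_s$ be the total weight, and let $\bar\rho_s$ be the corresponding mixture. The learner draws its output from $\bar\rho_s$ for a uniform $s\in\{1,\dots,q\}$.

We have $W_1=2^q$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we also have $W_{s+1}\le W_s\exp(-L_{\bar\rho_s}(z'_s)/2)$. Bounding $W_{q+1}$ from below by Jensen's inequality over the subsets of $J^*$ gives

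$$\frac12\sum_sL_{\bar\rho_s}(z'_s)\le(q-|J^*|)\ln2+\operatorname*{avg}_{J\subseteq J^*}\sum_sL_{\rho_J}(z'_s).$$

Take expectations and apply (1). The expected loss is at most $2\beta\ln2+2\beta+4\Lambda/q$. □

### 4.2 Two Lower Bounds

In this subsection, $2\le r\le\min(m,n)$ and $2\le k\le n$. Both constructions put their spare probability on one easy example, as is standard [5]. The first rests on the fact that two dimensions suffice for each item to single out one user, or for each user to single out one item.

**Lemma 4.** *Let*

$$\gamma=\min\left\{1,\ \frac{r(m+n)}d,\ \max\left(\sqrt{\frac{\eta mn}d},\frac{mn}{kd}\right)\right\}.$$

*Every learner has expected loss at least $\gamma/25000$ on some $\mathcal D\in\mathcal P$.*

*Proof.* Let $s=\min\{\lfloor k/2\rfloor,\,1+\lfloor\eta(k-1)/\gamma\rfloor\}$. Then

$$\gamma\,\frac{s-1}{k-1}\le\eta,\qquad \frac{mns}{k}\ge\frac{d\gamma}6. \tag{2}$$

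The first inequality is immediate. If $s=\lfloor k/2\rfloor$, the second holds because $mns/k\ge mn/3\ge r(m+n)/6$. Otherwise $mns/k\ge\max\{mn/k,\ \eta mn/(2\gamma)\}\ge d\gamma/2$.

*Construction.* Form $b=\lfloor n/k\rfloor$ disjoint *blocks* of $k$ items, and let $q=\lfloor r/2\rfloor$. A design selects some users and blocks, and places $s'\le s$ disjoint *cells* of size $w=\lfloor k/s'\rfloor\ge2$ in each selected block. A *slot* is a pair of a selected user and a cell. Each slot has a random *favorite* item in its cell.

In Design A, take all blocks and $s'=s$. Select $\min(m,q\lceil w/2\rceil)$ users, in at most $q$ groups of size at most $\lceil w/2\rceil$. Independently for each group and cell, assign the favorites by a uniformly random injection from the group into the cell. Give each group its own coordinate plane in $\mathbb R^{2q}$, and give its users distinct unit vectors in that plane. An item's vector is the sum of the vectors of the users who favor it. This design has at least $\min\{mns/(2k),\,rn/24\}$ slots.

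In Design B, take all users, $s'=\min(s,q)$, and $\min(b,\lfloor q/s'\rfloor)$ blocks. The favorites are independent and uniform. There are at most $q$ cells. Give each its own coordinate plane, and give its items distinct unit vectors in that plane. A user's vector is the sum of the vectors of her favorites. This design has at least $\min\{mns/(2k),\,rm/6\}$ slots, and at least two.

All remaining vectors are zero. In either design, the inner products form a matrix $M$ of rank at most $r$ in which a user's favorites score $1$ and all other items score less. Use the design with more slots. By (2), their number $N$ is at least $\max(2,d\gamma/48)$.

Each slot defines an example, consisting of its user, its block and its favorite. Give each slot except the first the probability $\theta=\min\{1/(2d),\gamma/N\}$, and give the first slot the remainder. Multiply the column of the first slot's favorite by a factor slightly above $1$. Then $M$ has loss zero on the first slot and at most $(s-1)/(k-1)$ on the others. By (2), the distribution lies in $\mathcal P$.

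*Loss.* Call a slot other than the first *unseen* if no training example came from it. The number $V$ of unseen slots satisfies $\mathbb EV\ge(N-1)/2\ge N/4$. Given the sample, each unseen favorite is uniform on at least $w'=\lfloor w/2\rfloor+1$ items of its cell. Note that $w'\ge\max\{2,k/(4s')\}$.

Consider a query with $v$ unseen slots, and any ordering of its block. Each position holds an unseen favorite with probability at most $1/w'$, and these probabilities sum to $v$. The expected positions of the unseen favorites therefore sum to at least

$$\frac1{w'}\sum_{l=0}^{vw'-1}l=\frac{v(vw'-1)}2\ge\frac{v^2k}{16s'}.$$

Sum over the $N/s'$ queries and apply Cauchy–Schwarz. The expected loss, averaged over the favorites, is at least

$$\frac{\theta\,\mathbb EV^2}{16N}\ge\frac{\theta N}{256}\ge\frac{\gamma}{96\cdot256}.\qquad\square$$

The second bound is an application of Assouad's method.

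**Lemma 5.** $\mathcal E\ge\frac1{272}\min\{\eta,\sqrt{\eta\,r(m+n)/d}\}$.

*Proof.* Assume $\eta>0$. Let $(m',q)$ be whichever of $(r-1,\lfloor n/2\rfloor)$ and $(m-1,\min\{r-1,\lfloor n/2\rfloor\})$ has the larger product $N=m'q$. Then $N\ge r(m+n)/12$.

Form $q$ pairs of cells, all disjoint and of size $w=\lfloor n/(2q)\rfloor$, so that $n/4\le qw\le n/2$. For each user $u\le m'$ and each pair, draw a fair sign. Set $y_{u,c}$ equal to this sign on the pair's first cell, to its negative on the second, and to zero outside all cells. The matrix $y$ has rank at most $\min(m',q)\le r-1$.

Every candidate set is $\mathcal V$. With probability $1-\eta$, the example is $(m,\mathcal V,1)$. Otherwise $u\le m'$ is uniform, and item $c$ is chosen with probability $(1+\epsilon y_{u,c})/n$, where $\epsilon=\min\{1/2,\sqrt{N/(24d\eta)}\}$. For such a user, an ordering has loss

$$\frac12+\frac{\epsilon}{n(n-1)}\sum_cy_{u,c}\operatorname{pos}(c). \tag{3}$$

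Break the ties within the rows of $y$ by a small generic perturbation of its factors, and give user $m$ a row that puts item $1$ first. The resulting matrix has rank at most $r$ and loss at most $\eta$. For this matrix, the sum in (3) equals $-qw(n-qw)\le-qwn/2$.

Flipping one sign changes the law of an example by a Kullback–Leibler divergence of at most $(\eta/N)\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\eta\epsilon^2/N$. By Pinsker's inequality, the two laws of the sample are within total variation $1/4$.

Each pair of cells contributes to the sum in (3) its sign times a quantity that is determined by the ordering and bounded by $wn$ in absolute value. For any learner, the sum therefore has expectation at least $-qwn/4$. The gap is at least $qwn/4\ge n^2/16$, so the average excess loss is at least $\eta\epsilon/16$. Substituting $\epsilon$ proves the lemma. □

### 4.3 The Rate

We use two published results.

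* **Sign patterns** (Warren's bound, as in [17, Corollary 3]). If $N\ge\Delta$, then $N$ polynomials of degree at most two in $\Delta$ variables have at most $(16eN/\Delta)^\Delta$ sign patterns.
* **Binary classification** (Mathiasen, Qian, and Zhivotovskiy [12, Theorem 1], integrated over the confidence level). For a class of VC dimension $v\ge1$, there is a learner with expected error $e^*+O(\sqrt{e^*v/d}+v/d)$ under every distribution, where $e^*$ is the least error in the class.

**Theorem 2.** *Let $2\le r\le\min(m,n)$, $2\le k\le n$, $d\ge1$ and $0\le\eta\le1$. Up to universal constant factors,*

$$\mathcal E\asymp\min\left\{1,\ \ \sqrt{\frac{\eta\,r(m+n)}d}+\frac{r(m+n)}d,\ \ \sqrt{\frac{\eta\,mn}d}+\frac{mn}{kd}\right\}. \tag{4}$$

*Proof.* Write $\Delta=r(m+n)$. The upper bound $1$ is trivial and covers $d=1$.

For the second term, view $\mathcal D_2$ as a binary problem in which the instance is a user and an unordered pair, and the label is the winner. A matrix $M=UV^T$, with ties broken by index, gives a classifier with error at most $L_M(\mathcal D)$. Its predictions are determined by the signs of quadratic polynomials in $\Delta$ variables. Since $(144e)^\Delta<2^{9\Delta}$, these classifiers have VC dimension less than $9\Delta$. Apply the binary learner and then Lemma 2.

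For the third term, first suppose $\eta d\le mn$. Let $M$ attain $L^*(\mathcal D)$. By a union bound over the competitors, an example from $\mathcal D_j$ has $L_M>0$ with probability at most $(j-1)\eta$. Theorem 1 and Lemmas 3 and 2 give a learner with expected loss at most

$$4(j-1)\eta+\frac{12mn}{(j-1)d}.$$

Choose $j-1=\min\{k-1,\lfloor\sqrt{mn/(\eta d)}\rfloor\}$, with $j=k$ when $\eta=0$. This gives the third term. If instead $\eta d>mn$, then $\Delta\le2mn$ shows that the second term is already at most a constant times the third.

For the lower bound, if $\eta\ge\Delta/d$, the right side of (4) is at most $2\sqrt{\eta\Delta/d}$, and Lemma 5 suffices. Otherwise it is at most $2\gamma$. In that case Lemma 4 gives $\mathcal E\ge\gamma/25000-\eta$ and Lemma 5 gives $\eta\le272\,\mathcal E$, so $273\,\mathcal E\ge\gamma/25000$. □

The upper bound by the middle term follows directly from known tools. The contribution of Theorem 2 is the last term, together with the fact that nothing beats their minimum. In particular, once $k\ge\min(m,n)/r$, a noiseless problem of rank $r$ is as hard, up to constants, as one with completely unrelated users. The candidate sets in Lemma 4 are disjoint, so this holds even for venues in well-separated neighborhoods.

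The assumption $r\ge2$ is necessary. At rank one with $\eta=0$, every user follows a common ranking or its reverse. For each of the $2^m$ divisions of the users into two camps, run Algorithm 1 with each camp treated as one user. Exponential weights over these divisions, as in Lemma 3, then gives loss $O((m+n/k)/d)$.

## 5 The Cost of a Global Score

Algorithm 1 may order the same two items differently in different candidate sets. We now show that this freedom is needed. Throughout this section there is one noiseless user, $|C|\ge k$, $2\le k\le n/2$, and $d\ge n$. Fix a ranking $\pi:\mathcal V\to\{1,\dots,n\}$ that explains her choices, with smaller values being better.

### 5.1 A Lower Bound

Suppose that one of two groups of items is entirely better than the other, and that each query offers one item from the better group together with all of the worse group. A ranker can simply put the odd item first. A score must commit to an order of the groups in advance. Nesting this situation produces a logarithm.

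**Lemma 6.** *Every score learner has expected loss at least $n\lfloor\log_2k\rfloor/(64kd)$ on some noiseless distribution with $|C|=k$.*

*Proof.* Let $\kappa=\lfloor\log_2k\rfloor$. Reserve $k$ items as the worst ones, in a fixed order. Make at least $n/4$ of the other items the leaves of disjoint complete binary trees of height $\kappa$, and fix an order of the trees. At each internal node, an independent fair bit decides which child has all its leaves ranked above those of the other child. These bits determine a ranking, with any unused items placed in fixed positions.

Each internal node generates the example with probability $1/(2d)$. The choice is a uniform leaf of its better child. The competitors are all the leaves of its worse child, padded to $k-1$ with fixed reserved items. The remaining probability goes to the example whose candidate set is the reserved set.

With probability at least $1/2$, a given node generates no training example. Its bit is then independent of the sample, because examples from other nodes do not depend on it. Suppose that its children have leaf sets $A$ and $B$ of size $a$. For any scores $g$, the number of misplaced competitors at this node, averaged over the bit and the choice, is at least

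$$\frac1{2a}\sum_{i\in A,\,c\in B}\big(\mathbf 1[g_i\le g_c]+\mathbf 1[g_c\le g_i]\big)\ge\frac a2.$$

At each of the $\kappa$ levels, the values of $a$ sum to at least $n/8$. The expected loss is therefore at least $\frac1{2d}\cdot\frac12\cdot\frac{n\kappa}{16(k-1)}$. □

### 5.2 A Matching Learner

Our score learner has two stages. In the first, it builds the graph of Section 3 from a Poisson$(d/4)$ number of examples. Let $x(c)$ be the depth of $c$. Let $\ell(p,c)$ be the length of the longest path from $p$ to $c$, with $\ell(c,c)=0$, and with $\ell(p,c)=-\infty$ if there is no path.

The learner also makes each item a *landmark* independently with probability $1/k$. Let $R$ be the set of landmarks. For $h\in\mathbb Z^R$, define

$$x_h(c)=\max\Big\{x(c),\ \max_{p\in R}\big(h_p+\ell(p,c)\big)\Big\}.$$

The output will be the score $-x_h$, with $h$ learned in the second stage. We first show that a good $h$ exists. Let $h^*_p=n\pi(p)$ and $x^*=x_{h^*}$. The proof uses one martingale per threshold, in the spirit of work on adversarially robust sampling [3].

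**Lemma 7.** $\displaystyle\mathbb E\,L_{-x^*}(\mathcal D)\le\frac{4n(3+2\ln k)}{(k-1)d}.$

*Proof.* Write $x^*(c)=n\,y(c)+z(c)$ with $0\le z(c)<n$. Call $y(c)$ the *bucket* of $c$ and $z(c)$ its *offset*. If $p$ is the worst landmark among $c$ and its ancestors, then $y(c)=\pi(p)$ and $z(c)=\ell(p,c)$. If there is no such landmark, then $y(c)=0$ and $z(c)=x(c)$. In both cases, the paths that define the offset stay inside the bucket. Also, $x^*$ strictly increases along arcs.

List $c$ and its ancestors from worst to best. The list begins with at least $z(c)$ items that are not landmarks. Since $R$ is independent of the graph,

$$\mathbb E\,z(c)\le k-1. \tag{5}$$

Now fix $R$ and $c$. The sets of arcs leaving different items are independent, because the sample size is Poisson. Call $i$ a *hit* if the arc $i\to c$ is present. This has probability $1-e^{-\mu_i}$, where $\mu_i=\frac d4P[i\text{ is chosen and }c\in C^i]$.

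Visit the items one at a time, revealing the arcs that leave each. Take the buckets in decreasing order, and each bucket from best item to worst. The next item, its bucket and its offset are determined by the arcs already revealed. Indeed, the bucket of a landmark $p$ starts with $p$. It continues with the best unvisited item that receives an arc from a visited member of that bucket, until no such item remains. Bucket $0$ consists of the items left at the end.

Suppose that we select some items as we go, deciding on each before revealing its arcs. Let $Y$ be the total $\mu$-mass selected before the first selected hit, or all the selected mass if there is no such hit. The running product of $e^{\mu_i}\mathbf 1[i\text{ is not a hit}]$ over the selected items is a nonnegative martingale with mean $1$ and maximum $e^Y$. The maximal inequality gives $P[Y\ge s]\le e^{-s}$.

Let $Y_{\rm all}$ be this variable when every item is selected. For an integer $\theta\ge0$, let $Y_\theta$ be this variable when we select the items that come after the first hit, lie in its bucket, and have offset at least $\theta$. We claim that

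$$\sum_i\mu_i\,\mathbf 1[x^*(i)\ge x^*(c)]\le Y_{\rm all}+Y_{z(c)}. \tag{6}$$

If there is no hit, $Y_{\rm all}$ counts every item. Otherwise it counts those before the first hit $i_0$, and $x^*(i_0)<x^*(c)$. A later item $i$ has $y(i)\le y(i_0)$. If it contributes to the left side of (6), then $y(i)=y(i_0)=y(c)$ and $z(i)\ge z(c)$. In that case, every item selected for $Y_{z(c)}$ has $x^*\ge x^*(c)$, so none is a hit, and $Y_{z(c)}$ counts them all. This proves (6).

Let $Z=\sup_\theta\,(Y_\theta-2\ln(1+\theta))$. A union bound gives $P[Z\ge s]\le2e^{-s}$, so $\mathbb EZ\le2$. Also $\mathbb EY_{\rm all}\le1$. Average over $R$, and use (5) with Jensen's inequality. The right side of (6) then has expectation at most $3+2\ln k$.

Multiplying by $4/d$ bounds the probability that $c$ is a misplaced competitor in a fresh example. Sum over $c$ and divide by $k-1$. □

The second stage learns $h$ from pairs, with the graph and $R$ held fixed. For each training pair in which $i$ beats $c$, and each landmark $p$ with $\ell(p,i)\ge0$, impose the constraint

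$$h_p\le x_h(c)-\ell(p,i)-1. \tag{7}$$

The next proof adapts the argument behind memoryless strategies in energy games (see, e.g., [4]).

**Lemma 8.** *The constraints (7) have a coordinatewise greatest integer solution $\bar h\le n^2$. The rule that returns $-x_{\bar h}$ has leave-one-out cost $|R|$ on the pairs with $x^*(i)<x^*(c)$.*

*Proof.* Each constraint has the form $h_p\le F(h)$, where $F$ is nondecreasing and $F(h-\delta\mathbf 1)\ge F(h)-\delta$ for $\delta\ge0$. Its integer solutions are therefore closed under coordinatewise maxima and under subtracting $\delta\mathbf 1$ for an integer $\delta\ge0$. The vector $-n\mathbf 1$ satisfies every constraint, so $\bar h$ exists.

If all training pairs satisfy $x^*(i)<x^*(c)$, then $h^*$ is a solution, so $\bar h\ge h^*$. Hence $x_{\bar h}(c)\ge x^*(c)>x(i)$ for each pair. Together with (7), this gives $x_{\bar h}(c)>x_{\bar h}(i)$, so every training pair is ranked correctly.

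Take an inclusion-minimal subsystem with the same greatest solution. Suppose it contains two constraints $h_p\le F_1(h)$ and $h_p\le F_2(h)$ on the same landmark. Dropping constraint $a\in\{1,2\}$ yields a greatest solution $h^a\ge\bar h$ that violates it. Thus $h^a_p>F_a(h^a)\ge F_a(\bar h)\ge\bar h_p$.

Without loss of generality $\delta=h^2_p-h^1_p\ge0$. Let $h=\max(h^1,h^2-\delta\mathbf 1)$. This vector satisfies the other constraints of the subsystem, and

$$h_p=h^1_p\le F_2(h^1)\le F_2(h),\qquad h_p=h^2_p-\delta\le F_1(h^2)-\delta\le F_1(h).$$

So $h$ solves the subsystem and has $h_p>\bar h_p$, a contradiction.

The subsystem therefore comes from at most $|R|$ training pairs. Holding out any other pair leaves $\bar h$ unchanged and incurs no loss. □

**Theorem 3.** *For one noiseless user, with $|C|\ge k$, $2\le k\le n/2$ and $d\ge n$, the minimax expected loss is*

$$\Theta\!\left(\frac n{kd}\right)\ \text{over all learners},\qquad\Theta\!\left(\frac{n\log k}{kd}\right)\ \text{over score learners}.$$

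*Proof.* For general learners, the upper bound is Theorem 1. For the lower bound, repeat the loss calculation of Lemma 4 with one user, one cell per block, $N=\lfloor n/k\rfloor\ge2$ and $\theta=1/(2d)$. It gives $N/(512d)$.

For score learners, the lower bound is Lemma 6. For the upper bound, reserve $\lfloor d/2\rfloor$ examples for the first stage. By Chebyshev's inequality, the Poisson count exceeds this with probability at most $4/d$, in which case we return any score. Reduce the other examples to random pairs, and apply Lemma 3 to the rule of Lemma 8, conditionally on the graph and $R$. The output is a score, so it has the same loss on $\mathcal D$ and $\mathcal D_2$. Its expected loss is at most

$$4\,\mathbb E\,L_{-x^*}(\mathcal D)+\frac{24\,\mathbb E|R|}d+\frac4d.$$

Lemma 7 and $\mathbb E|R|=n/k$ complete the proof. □

With no landmarks, the proof of Lemma 7 holds with $\ln n$ in place of $\ln k$. Negative depth is therefore an efficiently computable score that is optimal, up to constants, when $k$ is at least a fixed power of $n$.

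Alon, Moran, and Moran [2] recently found a cost of committing to a linear order in online learning from pairwise counterexamples. There the cost arises only from untruthful feedback. The gap in Theorem 3 occurs with noiseless, independent data, and it comes from the size of the candidate sets.

## 6 The CLR Objective

For $\lambda>0$, the CLR objective [8] on a sample $S$ is

$$\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)+\frac1d\sum_{(u,C,i)\in S}\frac1{|C^i|}\sum_{c\in C^i}\max\big\{0,\,1-(UV^T)_{u,i}+(UV^T)_{u,c}\big\}.$$

Its regularizer gives an unobserved item the score zero, which may lie below many observed items. Depth places such an item at the top, where a mistake costs only one position. This difference can be worth a factor of $k$.

**Theorem 4.** *Let $k\ge2$ and $n\ge4k$, and let $d$ be sufficiently large in terms of $n$. There is a noiseless distribution with one active user and $|C|=k$ on which any learner that returns a global minimizer of the CLR objective has expected loss at least $n/(128d)$. This holds even if $\lambda$ and $r$ depend on the sample.*

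*Proof.* Let $g$ be the active user's row of $UV^T$. The regularizer is at least $\lambda\|g\|_2$, with equality for a suitable rank-one factorization. So $g$ minimizes $\lambda\|g\|_2$ plus the hinge term.

Partition the items into sets $X,B,Z$, with $|X|=a=\lfloor n/8\rfloor$ and $|B|=k-1$. Then $|Z|>n/2$. For each $x\in X$, with probability $1/(2d)$, the user chooses $x$ from $B\cup\{x\}$. Otherwise she chooses a uniform $b\in B$ over a uniform $(k-1)$-subset of $Z$.

The vector with values $3/2,1/2,-1/2$ on $X,B,Z$ has zero hinge loss and squared norm at most $n/2$. Hence $\|g\|_2^2\le n/2$, and some $z\in Z$ has $g_z>-1$.

Let $Y$ count the training examples of the first kind, so $\mathbb EY=a/2$. Let $G$ be the event that every pair in $B\times Z$ occurs in more than $Y$ examples. For large $d$, we have $P[G]\ge3/4$.

Suppose that $G$ holds, $g\ne0$, and $g_b\le0$ for some $b\in B$. Raising $g_b$ decreases more than $Y$ hinge terms at unit rate, increases at most $Y$ at no more than unit rate, and does not increase the norm to first order. This contradicts optimality. So on $G$, either $g=0$ or all of $B$ has positive scores.

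At least $a-Y$ items of $X$ are unobserved, and these have score zero. On $G$, each therefore incurs loss $1$ when it is chosen. The expected loss is at least

$$\frac{a\,P[G]-\mathbb EY}{2d}\ge\frac a{8d}\ge\frac n{128d}.\qquad\square$$

On the same distribution, Algorithm 1 has expected loss at most $(n-1)/((k-1)(d+1))$.

## 7 Conclusion

A noiseless choice among $k$ candidates is worth about $k$ pairwise comparisons to a learner that ranks each candidate set afresh, and about $k/\log k$ to a learner that outputs a score. To the CLR objective it can be worth only a constant number. With many users and rank at least two, the optimal rate at every noise level comes from exploiting either the candidate sets or the rank, and combining them gains at most a constant factor.

These guarantees are worst-case and in expectation. Algorithm 1 and the depth score run in polynomial time, but the learners built from Lemma 3 do not, and the learner of Theorem 2 is given $\eta$. Efficient learning at the optimal noisy rate remains open, as do the exact rate at rank one and the exact cost of global scores for many users.
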